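# Largest dual ellipsoids inscribed in nonsymmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given interior points $x$ and $s$ of a regular cone and its dual, Todd asked for dual ellipsoidal norms that maximize the product of the distances from $x$ and $s$ to the boundaries, and found them for symmetric cones. We solve the problem explicitly for all rank-one generated hyperbolicity cones, their duals, and products of these. Conversely, the formula for the optimal value known in the symmetric case holds on a regular cone only if it is a rank-one generated hyperbolicity cone. For hyperbolicity cones with extreme rays of rank at most $r$, and for homogeneous cones of rank $r$, we give norms that are optimal within a factor $\sqrt r$. Finally, on every nonsymmetric regular cone, the Hessian of a logarithmically homogeneous self-concordant barrier at a scaling point is suboptimal for some pair $x,s$.

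## 1 Introduction

Throughout, $K$ is a regular (closed, convex, pointed and solid) cone in a finite-dimensional real space $E$, and $K^*\subseteq E^*$ is its dual. A self-adjoint positive definite operator $H:E\to E^*$ defines dual norms
$$\|v\|_H:=\langle Hv,v\rangle^{1/2},\qquad \|u\|_H^*:=\langle u,H^{-1}u\rangle^{1/2}.$$
For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, let $\alpha_x(H)$ and $\alpha_s(H)$ be the radii of the largest balls in these norms that are centered at $x$ and $s$ and lie in $K$ and $K^*$. Todd [17] posed the problem
$$\rho(x,s):=\sup_H\ \alpha_x(H)\,\alpha_s(H).\tag{1.1}$$

The problem comes from interior-point methods, which optimize over ellipsoids inscribed around the current iterates. If the primal and dual ellipsoids come from dual norms, one matrix factorization yields both steps. Operators with $Hx=s$, which we call *primal-dual scalings*, are of particular interest.

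For a symmetric cone with self-scaled barrier $F$, Todd proved that (1.1) is solved by the Nesterov–Todd scaling $F''(w)$, where $F''(w)x=s$. For the standard barrier the optimal value is
$$\rho(x,s)=\max\{t:\ s+tF'(x)\in K^*\}.\tag{1.2}$$
This was shown in [17] for the usual cones and by Lim [9] for all symmetric cones. Todd left other cones open, and proposed $F''(w)$ as a candidate for hyperbolicity cones.

We determine exactly how far (1.2) extends: it holds for some barrier $F$ if and only if $K$ is a rank-one generated hyperbolicity cone. On such a cone, a rank-one update of a multiple of $F''(x)$ is an optimal primal-dual scaling. This also solves (1.1) for the duals of these cones and for products of cones of both kinds. Besides the symmetric cones, the solution covers positive semidefinite and positive semidefinite completable matrices with a chordal pattern, positive semidefinite Hankel matrices, and nonnegative univariate polynomials.

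For any regular hyperbolicity cone we show that $F''(x)$ is optimal within a factor $\sqrt r$, where $r$ is the largest rank of an extreme ray. Among operators that depend only on $x$, this is the best possible guarantee in terms of $r$. The factor $\sqrt r$ is also achieved for homogeneous cones of rank $r$. In contrast, the proposed operator $F''(w)$ is suboptimal at some pair on every nonsymmetric cone. Its loss is unbounded once one nonnegative variable is adjoined to that cone.

The closest earlier work is [17, 9], together with Lim's extension [10] to unitarily invariant norms on the semidefinite cone. All of it concerns symmetric cones. Brown, Pashkovich and Tunçel [2] study a companion problem, on enclosing ellipsoids centered at the origin, for symmetric and homogeneous cones. Rank-one generated hyperbolicity cones were studied by Ito and Lourenço [7], and the spectrahedral ones by Hildebrand [5]. The idea of building primal-dual scalings from quasi-Newton updates is due to Tunçel [18]. A different limitation of scaling points on nonsymmetric cones appears in [11, Section 6].

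Section 2 collects definitions and elementary bounds. Section 3 contains the exact solution, its converse and the approximation results. Section 4 treats scaling points and what remains open.

## 2 Preliminaries

An *extreme vector* is a nonzero vector on an extreme ray of $K$. Every element of $K$ is a finite sum of extreme vectors. As in [13], put
$$\sigma_x(v):=\min\{\beta\ge0:\ \beta x-v\in K\},$$
and define $\sigma_s$ in the same way from $K^*$. For nonzero $v\in K$ we have $\sigma_x(v)=\max_{0\ne u\in K^*}\langle u,v\rangle/\langle u,x\rangle>0$, and $x-v/\sigma_x(v)\in\partial K$.

Minimizing linear functions over balls gives
$$\alpha_x(H)=\min_{0\ne u\in K^*}\frac{\langle u,x\rangle}{\|u\|_H^*},\qquad \alpha_s(H)=\min_{0\ne v\in K}\frac{\langle s,v\rangle}{\|v\|_H}.\tag{2.1}$$
Since $x-\alpha_x(H)v/\|v\|_H\in K$, we also have
$$\alpha_x(H)\,\sigma_x(v)\le\|v\|_H.\tag{2.2}$$
Together these give the upper bound that underlies the proof in [17]:
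$$\rho(x,s)\le\tau(x,s):=\min_{0\ne v\in K}\frac{\langle s,v\rangle}{\sigma_x(v)}.\tag{2.3}$$
The denominators in (2.1) and (2.3) are sublinear, so the minima may be restricted to extreme vectors. Also, $1/\tau$ is the maximum of $\langle u,v\rangle/(\langle u,x\rangle\langle s,v\rangle)$ over nonzero $u\in K^*$ and $v\in K$. Hence $\tau$, like $\rho$, is unchanged when $(K,x)$ and $(K^*,s)$ are interchanged.

A cone is *homogeneous* if its linear automorphisms act transitively on its interior, and *symmetric* if it is also self-dual. By a *barrier* we mean a logarithmically homogeneous self-concordant barrier [12]. For every barrier $F$ we have $F''(w)w=-F'(w)\in\operatorname{int}K^*$. Moreover, every pair $x,s$ has a *scaling point*, that is, some $w\in\operatorname{int}K$ with $F''(w)x=s$; see [13] and [18, Theorem 3.1].

A homogeneous polynomial $p$ of degree $m$ is *hyperbolic* in direction $e$ if $p(e)>0$ and $t\mapsto p(h+te)$ has only real roots for every $h\in E$. Its *hyperbolicity cone* $K$ is the closure of the component of $\{p\ne0\}$ containing $e$. We consider only regular hyperbolicity cones, and use the following standard facts [4, 16].

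The polynomial $p$ is hyperbolic in every direction $x\in\operatorname{int}K$. Thus
$$p(x+th)=p(x)\prod_{i=1}^m(1+t\lambda_i)\tag{2.4}$$
with real $\lambda_i$, the eigenvalues of $h$ relative to $x$. They are all nonnegative exactly when $h\in K$. In that case the number of nonzero eigenvalues does not depend on $x$ and is called the *rank* of $h$. The function $F=-\ln p$ is a barrier, and its scaling points are unique.

We call $K$ a *rank-one generated* (ROG) hyperbolicity cone if $p$ can be chosen so that all extreme vectors have rank one. Symmetric cones are ROG, with $p$ the Jordan determinant [7, Proposition 3.8]. So are the cones of positive semidefinite matrices that are Hankel or have a given chordal sparsity pattern, with $p=\det$ [5].

For the converse we need a notion that does not presuppose hyperbolicity. Write $\partial_v$ for the derivative in direction $v$. A homogeneous polynomial $p$ of degree $m\ge1$ is *adapted* to $K$ if

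(i) $p>0$ on $\operatorname{int}K$ and $p=0$ on $\partial K$; and

(ii) $\partial_v^2p$ vanishes identically for every extreme vector $v$.

By (2.4), the polynomial of an ROG hyperbolicity cone is adapted.

## 3 Results

We first show that the Hessian ellipsoid of an adapted polynomial is inscribed in $K$ and reaches the boundary in the direction opposite to every extreme vector.

**Lemma 3.1** *Let $p$ be adapted to $K$, of degree $m$. Put $F:=-\ln p$ and $X:=\{v\in K:\partial_v^2p\equiv0\}$. For $x\in\operatorname{int}K$, let $g:=-F'(x)$ and $G:=F''(x)$. Then $G$ is positive definite, $\alpha_x(G)=1$, and*
$$\|v\|_G=\langle g,v\rangle=\sigma_x(v)\qquad\text{for all }v\in X.\tag{3.1}$$
*Moreover, each point of $\partial K$ is a sum of at most $m-1$ extreme vectors.*

**Proof:** Let $0\ne v\in X$. The function $p(x-tv)=p(x)(1-t\langle g,v\rangle)$ vanishes at $t=1/\sigma_x(v)$, so $\langle g,v\rangle=\sigma_x(v)$. The identity
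$$\langle Gv,h\rangle=\langle g,v\rangle\langle g,h\rangle-\partial_v\partial_hp(x)/p(x)\tag{3.2}$$
then gives $\langle Gv,v\rangle=\sigma_x(v)^2$. For $h\in K$, the function $\langle-F'(x+th),v\rangle=\sigma_{x+th}(v)$ is nonincreasing in $t$. Hence $\langle Gv,h\rangle\ge0$.

We next prove the last assertion, by an argument akin to the lower bounds on barrier parameters in [12]. (For hyperbolic $p$, compare [7, Proposition 3.4].) Call extreme vectors $v_1,\dots,v_k$ a *chain* if no $v_j$ lies in the smallest face containing $v_1+\dots+v_{j-1}$. Every $z\in K$ is the sum of a chain: subtract the largest possible multiple of an extreme vector of its smallest face, and use induction on the dimension of that face. If $z\in\partial K$, this chain extends to a chain $v_1,\dots,v_l$ with $l>k$ whose sum is interior.

Fix $\epsilon>0$. For all positive $t_i$ and each $j$, we have $\sum_{i<j}t_iv_i-\epsilon t_jv_j\notin K$. Since $K$ is closed, we can choose $t_1,t_2,\dots$ successively, decreasing fast enough that the interior point $y:=\sum_i t_iv_i$ satisfies $y-(1+\epsilon)t_jv_j\notin K$ for every $j$. By Euler's identity,
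$$m=\langle-F'(y),y\rangle=\sum_{j=1}^l\sigma_y(t_jv_j)\ge\frac{l}{1+\epsilon}.$$
Thus $l\le m$ and $k\le m-1$.

For such a point $z=v_1+\dots+v_k\in\partial K$, put $c_j:=\sigma_x(v_j)$. Using $Gx=g$, $\langle g,x\rangle=m$ and $\langle Gv_i,v_j\rangle\ge0$, we find
$$\langle G(x-z),x-z\rangle\ge m-2\sum_jc_j+\sum_jc_j^2=m-k+\sum_j(1-c_j)^2\ge1.$$
Every line through $x$ meets $\partial K$, so $G$ is positive definite and $\alpha_x(G)\ge1$. Equality follows from (2.2) and (3.1). $\square$

Now let $K$ be an ROG hyperbolicity cone, and keep the notation of the lemma. On extreme vectors, (3.1) shows that the denominators $\|v\|_G$ in (2.1) and $\sigma_x(v)$ in (2.3) both equal $\langle g,v\rangle$. Therefore
$$\alpha_x(G)\,\alpha_s(G)=\tau=\max\{t:\ s-tg\in K^*\},$$
and $G$ is optimal.

To obtain a primal-dual scaling, let $d:=s-\tau g\in K^*$ and define
$$\bar Hh:=\tau Gh+\frac{\langle d,h\rangle}{\langle d,x\rangle}\,d,\tag{3.3}$$
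omitting the last term if $d=0$. This is the symmetric rank-one update of $\tau G$, and $\bar Hx=\tau g+d=s$. Since $\bar H-\tau G$ is positive semidefinite, $\alpha_x(\bar H)\ge\sqrt\tau$.

For an extreme vector $v$ we have $\langle d,v\rangle\le\sigma_x(v)\langle d,x\rangle=\langle g,v\rangle\langle d,x\rangle$. Hence
$$\|v\|_{\bar H}^2\le\tau\langle g,v\rangle^2+\langle g,v\rangle\langle d,v\rangle=\langle g,v\rangle\langle s,v\rangle\le\langle s,v\rangle^2/\tau,$$
so $\alpha_s(\bar H)\ge\sqrt\tau$ as well. In view of (2.3), this establishes

**Theorem 3.1** *Let $K$ be a regular hyperbolicity cone that is ROG with respect to $p$, and let $F=-\ln p$. For all $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$,*
$$\rho(x,s)=\tau(x,s)=\frac1{\sigma_s(-F'(x))}.$$
*The optimum is attained by $F''(x)$ and by the operator $\bar H$ in (3.3). The latter satisfies $\bar Hx=s$ and $\alpha_x(\bar H)=\alpha_s(\bar H)=\sqrt{\tau(x,s)}$.* $\square$

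Forming $\bar H$ takes one gradient, one Hessian and one line search in $K^*$.

**Corollary 3.1** *Let $K=K_1\times\dots\times K_k$, where for each $i$ either $K_i$ or $K_i^*$ is a regular ROG hyperbolicity cone. Then $\rho(x,s)=\min_i\tau(x_i,s_i)$, and a block-diagonal primal-dual scaling is optimal.*

**Proof:** In block $i$ use (3.3) if $K_i$ is ROG. Otherwise use the inverse of the operator (3.3) for $(K_i^*,s_i,x_i)$. Both radii of the resulting operator equal $\min_i\tau(x_i,s_i)^{1/2}$. Each extreme vector of $K$ lies in a single factor, so $\tau(x,s)=\min_i\tau(x_i,s_i)$. Now apply (2.3). $\square$

To recover the theorem of [17] for the standard barrier, note that Lemma 3.1 gives $\alpha_x(F''(w))\ge1/\sigma_x(w)$ and $\alpha_s(F''(w))=1/\sigma_s(-F'(w))$ for every $w\in\operatorname{int}K$. At the scaling point of a symmetric cone, the product of the right-hand sides is $1/\sigma_s(-F'(x))$ by [14, Lemma 3.4].

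We turn to the converse. For an arbitrary regular cone, define the worst loss of $H$ at $x$ by
$$\kappa_x(H):=\sup_{s\in\operatorname{int}K^*}\frac{\rho(x,s)}{\alpha_x(H)\,\alpha_s(H)}.$$
It can be found without knowing $\rho$.

**Proposition 3.1** *For every regular cone, every $x\in\operatorname{int}K$ and every $H$,*
$$\kappa_x(H)=\sup_{v\text{ extreme}}\frac{\|v\|_H}{\alpha_x(H)\,\sigma_x(v)}.$$

**Proof:** Let $c$ be the right-hand side. By (2.1) and (2.3), $\alpha_x(H)\alpha_s(H)\ge\tau/c\ge\rho/c$. Thus $\kappa_x(H)\le c$.

Conversely, let $v$ span a ray of $K$ exposed by $s_0\in K^*$. Choose $s_1\in\operatorname{int}K^*$ with $\langle s_1,v\rangle=1$, and put $s(\epsilon):=s_0+\epsilon s_1$. If $N$ is continuous, positive and homogeneous of degree one on $K\setminus\{0\}$, compactness of $\{z\in K:N(z)=1\}$ gives
$$\lim_{\epsilon\downarrow0}\ \frac1\epsilon\min_{0\ne z\in K}\frac{\langle s(\epsilon),z\rangle}{N(z)}=\frac1{N(v)}.\tag{3.4}$$
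We claim that
$$\lim_{\epsilon\downarrow0}\ \rho(x,s(\epsilon))/\epsilon=1/\sigma_x(v).\tag{3.5}$$
The upper bound follows from (2.3) and (3.4) with $N=\sigma_x$. For the lower bound, let $0<t<1/\sigma_x(v)$. The segment $[x-tv,x+tv]$ lies in $\operatorname{int}K$, so it lies in a thin ellipsoid centered at $x$ and contained in $K$. Hence some $H'$ has $\alpha_x(H')\ge1$ and $\|v\|_{H'}\le1/t$. By (3.4) with $N=\|\cdot\|_{H'}$, the lower limit in (3.5) is at least $t$. This proves the claim.

Dividing (3.5) by (3.4) with $N=\|\cdot\|_H$ yields $\kappa_x(H)\ge\|v\|_H/(\alpha_x(H)\sigma_x(v))$. By Straszewicz's theorem every extreme vector is a limit of such $v$, so $\kappa_x(H)\ge c$. $\square$

The main step of the converse is the next lemma. Its proof uses a tangential projection, and ends with the usual interlacing test for real roots (see, e.g., [8]).

**Lemma 3.2** *If $p$ is adapted to a regular cone $K$, then $p$ is hyperbolic, $K$ is its hyperbolicity cone, and $K$ is ROG with respect to $p$.*

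**Proof:** Fix $e\in\operatorname{int}K$. By (i), $\operatorname{int}K$ is a component of $\{p\ne0\}$. By (ii) and (2.4), it therefore suffices to show that $p$ is hyperbolic in direction $e$. We use induction on the degree $m$. The case $m=1$ is trivial, so let $m\ge2$.

*Step 1: a tangent space.* The cone $K$ is semialgebraic, and hence so is the set $X$ of Lemma 3.1. A semialgebraic set is a smooth submanifold near each point of a stratum of maximal dimension [1, Chapters 2 and 9]. Take such a point $v\in X\setminus\{0\}$, scaled so that $\sigma_e(v)=1$. Let $T$ be the tangent space of $X$ at $v$; it contains $v$. Let $\pi:E\to E/T$ be the quotient map, and put
$$q:=\partial_vp,\qquad X':=\operatorname{cl}\pi(X).$$

Given $y\in T$, choose a smooth curve $w(t)=v+ty+t^2b+O(t^3)$ in $X$. The coefficients of $t$ and $t^2$ in the identity $\partial_{w(t)}^2p\equiv0$ give $\partial_yq\equiv0$ and $\partial_y^2p\equiv-2\partial_bq$. Thus $q$ can also be viewed as a polynomial on $E/T$, and $\partial_y^3p\equiv0$. For all $z\in E$ we obtain
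$$p(z+y)=p(z)+\partial_yp(z)-\partial_bq(z),\qquad\text{where }\ \pi b=\lim_{t\to0}t^{-2}\pi w(t)\in X'.\tag{3.6}$$
By (3.1), $q(x)=p(x)\sigma_x(v)>0$ on $\operatorname{int}K$. So $q$ has degree $m-1\ge1$, and $E/T\ne\{0\}$.

*Step 2: the cone $K':=\operatorname{conv}X'$ is regular, and $q$ is adapted to it.* Let $G:=F''(e)$. If $w\in X$ and $\sigma_e(w)=1$, then (3.1) and (3.2) give $\|w\|_G=1$ and
$$\partial_wq(e)/p(e)=1-\langle Gv,w\rangle=\tfrac12\|w-v\|_G^2.$$
Fix a norm $|\cdot|$ on $E/T$. These vectors $w$ satisfy $|\pi w|\le C\|w-v\|_G^2$ for some constant $C$: near $v$ because $X$ is smooth with tangent space $T\ni v$, and elsewhere because they are bounded.

Hence the linear form $\pi w\mapsto\partial_wq(e)$ is at least a positive multiple of $|\cdot|$ on $X'$. So $X'$ is generated by a compact subset of a hyperplane that misses the origin. It follows that $K'$ is closed and pointed, and that its extreme vectors lie in $X'$.

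Since $\pi(K)\subseteq K'\subseteq\operatorname{cl}\pi(K)$, the cone $K'$ is regular, with interior $\pi(\operatorname{int}K)$. The polynomial $q$ is positive there. Also $\partial_w^2q\equiv0$ for $w\in X$, and by continuity for $w\in X'$.

It remains to show that $q$ vanishes on $\partial K'$. Consider the open convex cone $\Omega:=\operatorname{int}K+\mathbb Rv$. Its closure contains $(w(t)-v)/t$ for $t>0$, and hence contains $T$. Thus $\Omega+T=\Omega$, and $\Omega=\pi^{-1}(\operatorname{int}K')$.

For $z\in\Omega$, the line $z+\mathbb Rv$ meets $\partial K$ at the zero of $p(z+tv)=p(z)+tq(z)$. Therefore
$$z':=z-\frac{p(z)}{q(z)}\,v\in K.$$
Suppose that $z\in\partial\Omega$ and $q(z)>0$. Then $z'\in K$ by continuity, and $p(z'+v)=q(z)>0$. So $z'+v\in\operatorname{int}K$ and $z\in\Omega$, a contradiction.

Hence $q$ is adapted to $K'$. By induction, $q$ is hyperbolic in every direction in $\Omega$.

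*Step 3: almost all zeros of $q$ come from singular points of $p$.* Let $Z$ be the zero set of $q$ in the complexification $E_{\mathbb C}$, and put
$$S:=\{z\in E_{\mathbb C}:\ p'(z)=0\}+T_{\mathbb C}.$$
Then $S\subseteq Z$, and $S$ is constructible by Chevalley's theorem. Let $\bar S$ be its Zariski closure.

Take $w_1,\dots,w_{m-2}\in X$ and $h\in E$. The polynomial $(\partial_hp)(\sum_it_iw_i)$ is homogeneous of degree $m-1$ and affine in each of its $m-2$ variables, so it is zero. Thus $\sum_iw_i+T\subseteq S$. By Lemma 3.1 applied to $q$, each point of $\partial K'$ is a sum of at most $m-2$ elements of $X'$. Consequently $\partial\Omega\subseteq\bar S$.

Let $Y$ consist of $T$ and all preimages under $\pi$ of extreme vectors of $K'$. This set spans $E$, and $q$ has degree at most one along each of its elements. Degrees along a direction add under multiplication, so $q$ has no repeated nonconstant factor.

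Write $q=q_1q_2$, where $q_1$ is the product of those irreducible complex factors whose zero sets lie in $\bar S$. The part of $\bar S$ where $q_1\ne0$ has codimension at least two. It therefore contains no nonempty relatively open subset of the real hypersurface $\partial\Omega$, and so $q_1$ vanishes on $\partial\Omega$. For $w\in Y\setminus T$, the line $e+\mathbb Rw$ meets $\partial\Omega$, so $q_1$ has positive degree along $w$. Thus $q_2$ has degree zero along all of $Y$, and is constant.

We conclude that $\bar S=Z$. Since $S$ is constructible, $Z\setminus S$ lies in an algebraic set $W$ of codimension at least two in $E_{\mathbb C}$.

*Step 4: a sign condition.* We claim that
$$p(z)\,\partial_eq(z)\le0\qquad\text{for all real }z\in S.\tag{3.7}$$
By (3.6), $y\mapsto p(z+y)$ is a real polynomial of degree at most two on $T$. By the definition of $S$ and Euler's identity, it has a complex critical point with value zero. Its critical points form an affine space defined by real equations, and it is constant on that space. So it has a real critical point with value zero. Applying (3.6) at that point gives $p(z)=-\partial_bq(z)$ for some $b$ with $\pi b\in K'$.

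If (3.7) failed, then $\partial_bq(z)$ and $\partial_eq(z)$ would have opposite signs. Some $a$ strictly between $b$ and $e$ would satisfy $\partial_aq(z)=0$, and $a\in\Omega$. Then $q(z+ta)=ct^k+O(t^{k+1})$ with $c\ne0$ and $k\ge2$, so that
$$\epsilon^{-k}q(z\pm\epsilon^ke+\epsilon ta)\ \longrightarrow\ ct^k\pm\partial_eq(z)\qquad(\epsilon\downarrow0).$$
For at least one sign, the limit has a nonreal root. By Hurwitz's theorem this contradicts the hyperbolicity of $q$ in direction $a$, which proves (3.7).

*Step 5: real roots.* For $h$ in a dense subset of $E$, the line $h+\mathbb Ce$ misses $W$ and, since $q$ is square-free, $q(h+te)$ has $m-1$ simple roots $t_i$. These roots are real, and
$$\frac{p(h+te)}{q(h+te)}=\frac{p(e)}{q(e)}\,t+c_0+\sum_i\frac{c_i}{t-t_i},\qquad c_i=\frac{p(h+t_ie)}{\partial_eq(h+t_ie)},$$
with $c_0$ real. By (3.7), $c_i\le0$ for $i\ge1$. So the right-hand side has nonzero imaginary part whenever $t$ does, and $p(h+te)$ has only real roots. By continuity of roots, the same holds for every $h\in E$. $\square$

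**Theorem 3.2** *For a regular cone $K$, the following are equivalent.*

*(a) $K$ is an ROG hyperbolicity cone.*

*(b) There is a differentiable function $F$ on $\operatorname{int}K$, with $-F'$ taking values in $\operatorname{int}K^*$, such that (1.2) holds for all $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$.*

*(c) For each $x\in\operatorname{int}K$, a single operator $H_x$ solves (1.1) for all $s\in\operatorname{int}K^*$.*

**Proof:** By Theorem 3.1, (a) implies (b) and (c). We show that each of (b) and (c) yields a differentiable $F$ with
$$\langle-F'(x),v\rangle=\sigma_x(v)\qquad\text{for all }x\in\operatorname{int}K\text{ and all extreme }v,\tag{3.8}$$
and then that (3.8) implies (a).

Assume (b). Comparing (3.5) with (3.4) for $N=\langle-F'(x),\cdot\rangle$ gives (3.8) on exposed rays. Straszewicz's theorem extends it to all extreme rays.

Assume (c), and scale $H_x$ so that $\alpha_x(H_x)=1$. Proposition 3.1 and (2.2) give $\|v\|_{H_x}=\sigma_x(v)$ for all extreme $v$. Fix such a $v$, and consider the concave function
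$$\psi(y):=\max\{t:\ y-tv\in K\}=1/\sigma_y(v)$$
on $\operatorname{int}K$. Near $x$, it is bounded below by the larger root $t(y)$ of the equation $\|y-x-tv\|_{H_x}=1$, with equality at $y=x$. This root is a smooth function of $y$, with gradient $H_xv/\sigma_x(v)^2$ at $x$.

A concave function touched from below by a smooth function is differentiable at the point of contact, with the same gradient. So $\psi$ is differentiable everywhere, hence $C^1$, and the gradient of $x\mapsto\sigma_x(v)$ is $-H_xv$. The latter function is homogeneous of degree $-1$, so Euler's identity gives $\langle H_xx,v\rangle=\sigma_x(v)$.

Since extreme vectors span $E$, the map $x\mapsto H_xx$ is $C^1$ with derivative $-H_x$. This derivative is self-adjoint, so the map equals $-F'$ for some function $F$. Thus (3.8) holds.

Finally, assume (3.8) and put $p:=\exp(-F)$. For extreme $v$, as long as $x+tv\in\operatorname{int}K$,
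$$\frac{d}{dt}\ln p(x+tv)=\sigma_{x+tv}(v)=\frac1{t+1/\sigma_x(v)}.$$
Hence $p$ is affine along $v$. In coordinates given by a basis of extreme vectors, $p$ is affine in each variable, so it is a polynomial on every box in $\operatorname{int}K$. By connectedness it is a single polynomial on $\operatorname{int}K$, and this polynomial satisfies (ii).

By (3.8), $F'$ is homogeneous of degree $-1$. Thus $p(2x)/p(x)$ is constant, and $p$ is homogeneous.

Given $z\in\partial K$, choose a nonzero $u\in K^*$ with $\langle u,z\rangle=0$, and an extreme vector $v$ with $\langle u,v\rangle>0$. As $x\to z$ from the interior, $\sigma_x(v)\ge\langle u,v\rangle/\langle u,x\rangle\to\infty$. Therefore $p(x)=\partial_vp(x)/\sigma_x(v)\to0$. So $p$ is adapted to $K$, and Lemma 3.2 gives (a). $\square$

For other cones, Proposition 3.1 lets us bound the loss. The rank of a homogeneous cone below is its usual (Vinberg) rank.

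**Theorem 3.3** *Let $K$ be regular and $x\in\operatorname{int}K$.*

*(a) If $K$ is the hyperbolicity cone of $p$, its extreme vectors have rank at most $r$, and $F=-\ln p$, then $\kappa_x(F''(x))\le\sqrt r$.*

*(b) If $K$ is homogeneous of rank $r$, then the operator defined by (3.9) below has $\kappa_x(H)\le\sqrt r$.*

*Moreover, for every $r\ge2$ and $\epsilon>0$, there are a polyhedral cone as in (a) and a point $x$ with $\kappa_x(H)\ge\sqrt r-\epsilon$ for all $H$. There are also a cone as in (b) and a point $x$ with $\kappa_x(H)\ge\frac12\sqrt{r-1}$ for all $H$.*

**Proof:** (a) By (2.4), $\|h\|_{F''(x)}^2=\sum_i\lambda_i^2$, and $x+h\in K$ when all $\lambda_i\ge-1$. So $\alpha_x(F''(x))\ge1$. For extreme $v$ we have $\sigma_x(v)=\max_i\lambda_i$, and at most $r$ eigenvalues are nonzero. Hence $\|v\|_{F''(x)}\le\sqrt r\,\sigma_x(v)$, and Proposition 3.1 applies.

(b) We use Ishi's realization ([6]; see also [3, Theorem 2.1]). It identifies $K$ with the positive semidefinite matrices in a space of symmetric matrices $h=(h_{ij})$, with $r\times r$ blocks, that contains $I$. In this space, each diagonal block and each product $h_{ij}^Th_{ij}$ with $i\le j$ is a multiple of the identity. By homogeneity we may take $x=I$.

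The spectral norm $|h_{ij}|$ of each block is a fixed multiple of its Frobenius norm. Hence
$$\|h\|_H^2:=\sum_{i,j}|h_{ij}|^2\tag{3.9}$$
defines an ellipsoidal norm. It dominates the spectral norm of $h$, so $\alpha_x(H)\ge1$.

If $v\in K$ and $\sigma_x(v)=1$, then $v^2\preceq v$. The $j$th diagonal block of this inequality gives $\sum_{i\le j}|v_{ij}|^2\le|v_{jj}|$. Therefore
$$\|v\|_H^2\le\sum_j\big(2|v_{jj}|-|v_{jj}|^2\big)\le r,$$
and Proposition 3.1 applies again.

For the lower bounds, scale $H$ so that $\alpha_x(H)=1$. First let $E$ be the space of $r\times k$ matrices whose row sums are all equal. Let $K$ consist of its nonnegative elements, let $p$ be the product of the entries, and let $x$ be the all-ones matrix. Then $\|h\|_H\ge\max_{i,j}|h_{ij}|$.

Up to scale, the extreme vectors are the $0/1$ matrices with one $1$ in each row. They have rank $r$ and satisfy $\sigma_x(v)=1$. A uniformly random one can be written $v=x/k+h^1+\dots+h^r$. Here the $h^i\in E$ are independent with mean zero, and $h^i$ is supported on row $i$ and has an entry $1-1/k$. Thus the mean of $\|v\|_H^2$ is at least $r(1-1/k)^2$. Now take $k$ large.

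Next let $K$ consist of all $(a,b,y)\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^{r-1}$ with $a\ge0$, $b\ge0$ and $ab_j\ge y_j^2$ for all $j$. This is the rank-$r$ version of Vinberg's homogeneous cone. Let $x=(1,\mathbf 1,0)$.

Points with $a>0$ and $ab_j=y_j^2$ for all $j$ are extreme. So each $v=(0,b,0)$ with $b\in\{0,1\}^{r-1}$ is a limit of extreme vectors, and it has $\sigma_x(v)\le1$. By (2.2), $\|v\|_H\ge1$ when $b$ is a unit coordinate vector. Hence, for uniformly random $b$, the mean of $\|v\|_H^2$ is at least $(r-1)/4$. In both examples, Proposition 3.1 gives the stated bound. $\square$

## 4 Discussion

The scaling (3.3) does not use a scaling point. The following result explains why, and shows that the choice proposed in [17] for hyperbolicity cones has no approximation guarantee.

**Theorem 4.1** *Let $K$ be a regular cone that is not symmetric, and let $F$ be any barrier for $K$.*

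*(a) There are a pair $x,s$ and a scaling point $w$ for it such that $F''(w)$ does not solve (1.1).*

*(b) On $K\times\mathbb R_+$, with barrier $F(x)-\ln\xi$, the ratio of $\rho$ to the product of the radii given by the Hessian at a scaling point is unbounded.*

**Proof:** Suppose that $F''(w)(K)=K^*$ for all $w$. Then $K$ is self-dual. If $w$ and $w'$ are scaling points for $(x,s)$ and $(x',s)$, then $F''(w')^{-1}F''(w)$ is an automorphism of $K$ taking $x$ to $x'$. So $K$ would be symmetric.

We can therefore fix $w$ such that $H:=F''(w)$ has $H(K)\ne K^*$. Identify $E^*$ with $E$ through $H$, and write $|\cdot|$ for the resulting Euclidean norm. Then $w$ is a scaling point for every pair with $x=s$.

The cones $K$ and $K^*$ are distinct, and both contain $w$ in their interiors. So some point $z$ lies on the boundary of one and in the interior of the other. Let $x=s$ tend to $z$ along the segment from $w$. One of the radii $\alpha:=\alpha_x(H)$ and $\beta:=\alpha_s(H)$ tends to zero, and the other has a positive limit.

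(a) Write $h=h_0x/|x|+h_\perp$ with $h_\perp$ orthogonal to $x$. For $t>0$, define $H_t$ by $\|h\|_{H_t}^2:=h_0^2+t|h_\perp|^2$. Let $A>0$ and $B>0$ be the maxima of $|h_\perp|^2/h_0^2$ over the nonzero elements of $K^*$ and of $K$. By (2.1),
$$\alpha_x(H_t)=|x|\,(1+A/t)^{-1/2},\qquad\alpha_s(H_t)=|x|\,(1+tB)^{-1/2}.$$
The product is largest at $t=1$ only if $A=B$, that is, only if $\alpha=\beta$. This fails near $z$.

(b) Append the coordinate $\xi:=\sqrt{\alpha\beta}$ to both $x$ and $s$. Then $(w,1)$ is a scaling point. Its Hessian $H\oplus1$ gives the product $\min\{\alpha,\beta\}\sqrt{\alpha\beta}$, whereas the operator $(\beta/\alpha)H\oplus1$ gives $\alpha\beta$. The ratio is $(\max\{\alpha,\beta\}/\min\{\alpha,\beta\})^{1/2}$, which tends to infinity. $\square$

The requirement $Hx=s$ by itself costs at most a factor $3$ on any regular cone. To see this, scale a given $H$ so that both radii equal $\alpha$. Put $\mu:=\langle s,x\rangle$ and $\Pi h:=h-\langle s,h\rangle x/\mu$, and define the Davidon–Fletcher–Powell update $H'$ of $H/2$ by
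$$\|h\|_{H'}^2:=\langle s,h\rangle^2/\mu+\tfrac12\|\Pi h\|_H^2.$$
Then $H'x=s$. Let $c:=(1/\mu+2/\alpha^2)^{1/2}$.

For $v\in K$, (2.1) gives $\|\Pi v\|_H\le2\langle s,v\rangle/\alpha$, and hence $\|v\|_{H'}\le c\langle s,v\rangle$. For $u\in K^*$ and $h\in E$, (2.1) and the Cauchy–Schwarz inequality give
$$\langle u,h\rangle\le\langle u,x\rangle\big(|\langle s,h\rangle|/\mu+\|\Pi h\|_H/\alpha\big)\le c\,\langle u,x\rangle\,\|h\|_{H'}.$$
So both radii of $H'$ are at least $1/c$. Taking $v=x$ in (2.3) shows that $\alpha^2\le\mu$, so their product is at least $\alpha^2/3$. In particular, the cones in Theorem 3.3(a) and (b) have explicit primal-dual scalings that are optimal within a factor $3\sqrt r$.

For a general regular cone, (2.1) shows that $2/\rho$ is the infimum of the convex function $H\mapsto\alpha_x(H)^{-2}+\alpha_s(H)^{-2}$. This is an instance of factorization through Hilbert space [15], and we have no closed form for it on all hyperbolicity cones or all homogeneous cones. Theorem 3.2 shows that outside the ROG class an exact solution cannot depend on $x$ alone, and its value cannot always be given by (1.2). We do not know whether the cones of Corollary 3.1 are the only ones on which the bound (2.3) is tight for every pair.
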